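# A Short Proof of Proportionality for Equal Shares with Pre-Selected Projects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixed voting rule for participatory budgeting, the Method of Equal Shares (MES) may have to extend a set of projects chosen by other rules. Baychkov, Brill, and Utke proposed the Value-Based method for setting voter budgets in this situation. Their main theorem states that, under cost satisfaction, the outcome satisfies EJR+ up to any project with respect to a fraction of the budget called the minimum voter budget share. We give a short, direct proof. We let voters pay for the pre-selected projects in order of non-increasing value, and observe that these payments obey the same price bound as the purchases of MES. The theorem follows by stopping at the first moment when a group can no longer afford its project. The same observation yields their extension to Strong EJR+ up to any project, which we prove for arbitrary nonnegative additive satisfaction functions.

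## 1 Introduction

In participatory budgeting (PB), residents vote on which projects a limited public budget should fund. The Method of Equal Shares (MES) makes this decision proportionally: it divides the money among the voters and repeatedly buys the project with the lowest price per unit of satisfaction. Its guarantees rest on one fact. While a group can afford some project at a given price, nobody is charged a higher price.

Baychkov, Brill, and Utke [2026] study *mixed voting rules*, in which several rules take turns adding projects. When MES gets its turn, it inherits a set of projects that may have been chosen with no regard for price. Their *Value-Based* method charges voters for the inherited projects, caps the price using a threshold, and gives the remaining money to those who were charged least. Their main result (Theorem 2 in their paper) says that, under cost satisfaction, the outcome satisfies EJR+ up to any project for a budget determined by the smallest voter endowment.

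Their proof distinguishes whether the value of an unselected project exceeds the threshold. If it does not, they bound a group's average spending per unit of satisfaction and then examine the first overpriced purchase. If it does, they run the pre-allocation a second time on a subset of the inherited projects, compare the two max-min problems, and combine four inequalities. Both cases are reworked for more general satisfaction functions. We know of no other proof.

**Our Contribution.** We show that the fact behind MES also holds for the inherited projects, provided they are paid for in order of non-increasing value (Lemma 1). The pre-allocation and MES can then be analyzed as one process, and the main theorem takes one paragraph (Section 4). The proof needs no second pre-allocation, no averaging argument, and no separate treatment of projects above and below the threshold. It does not even use that the remaining money is distributed optimally. The same lemma gives the Strong EJR+ guarantee for additive satisfaction functions, without the original assumption that all supporters of a project value it equally (Section 5). No earlier result is used as a black box.

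**Related Work.** MES is due to Peters and Skowron [2020] and was extended to PB by Peters, Pierczyński, and Skowron [2021]. Brill and Peters [2023] introduced EJR+ and proved that MES satisfies it up to any project under cost satisfaction. Looking at the first moment when a voter runs short of money is a standard device in this literature. Skowron [2026] introduced Strong EJR+ and proved its up-to-one version for MES with equal budgets and no pre-selected projects. Our proof of Theorem 2 is his induction, with Lemma 1 replacing the selection rule of MES.

The framework, the Value-Based method, and Theorem 1 are due to Baychkov et al. [2026]. The budget count in Lemma 1 is distilled from their second case: the auxiliary budgets they use to compare two pre-allocations are, in our terms, the balances left after paying for the high-value projects. What we add is the payment order and the observation that it makes a single price bound hold throughout.

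## 2 Preliminaries

An instance consists of voters $N=\{1,\dots,n\}$, a finite set $P$ of projects with costs $c(p)>0$, and a budget $B>0$. Voter $i$ approves the set $A_i\subseteq P$, and every project $p$ has a nonempty set $N_p=\{i: p\in A_i\}$ of supporters. Voter $i$ obtains satisfaction $\mu_i(p)>0$ from $p\in A_i$ and $\mu_i(p)=0$ from $p\notin A_i$. Costs and satisfaction are additive over sets of projects. For $S\subseteq N$, we write $\mu_S(p)=\sum_{i\in S}\mu_i(p)$. The *value* of $p$ is $v(p)=\mu_N(p)/c(p)>0$.

The main theorem concerns *cost satisfaction*, where $\mu_i(p)=c(p)$ for $p\in A_i$ and hence $v(p)=|N_p|$.

**Definition 1.** Assume cost satisfaction. An outcome $W\subseteq P$ satisfies *$\alpha$-budget EJR+ up to any project* if, for every $p\in P\setminus W$ and every nonempty $S\subseteq N_p$, some $i\in S$ has
$$c(A_i\cap W)+c(p)>\alpha\,\frac{|S|B}{n}.$$

**Method of Equal Shares.** Suppose that each voter $i$ currently holds $\beta_i\ge 0$. For $r>0$, a project $p$ is *$r$-affordable* if
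$$\sum_{i\in N}\min\{\beta_i,\ r\mu_i(p)\}\ \ge\ c(p). \tag{1}$$
In each round, MES finds the least $r$ for which an unselected project is $r$-affordable. It selects such a project $q$, breaking ties arbitrarily, and charges each voter $\min\{\beta_i,r\mu_i(q)\}$. These charges sum to $c(q)$. MES stops when no unselected project is $r$-affordable for any $r$.

**Mixed Voting Rules.** A mixed rule runs a sequence of rules, each with its own budget limit. Each rule receives the projects selected so far and may add to them, keeping the total cost within its limit. We only use that projects are never removed.

## 3 Equal Shares with Pre-Selected Projects

Fix a stage of a mixed rule at which MES is run. Let $P_0$ be the set of projects selected earlier, and let $B_{\mathrm{MES}}\ge c(P_0)$ be the budget limit of this stage. The *available budget share* is $\alpha=(B_{\mathrm{MES}}-c(P_0))/B$.

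**Definition 2** (Value-Based pre-allocation [Baychkov et al., 2026]). For $p\in P$, let $U(p)=\{q\in P_0: v(q)\ge v(p)\}$. The *threshold value* is
$$v^*=\max\{v(p):\ p\in P\setminus P_0,\ \ c(U(p))+c(p)\le B_{\mathrm{MES}}\}, \tag{2}$$
with $v^*=0$ if no project qualifies. For each $q\in P_0$, voter $i$ is charged
$$\pi_i(q)=\frac{\mu_i(q)}{\max\{v(q),v^*\}}. \tag{3}$$
Her *endowment* is $e_i=b_i+\sum_{q\in P_0}\pi_i(q)$, where the budgets $b_i\ge0$ are chosen to maximize $\min_i e_i$ subject to $\sum_i b_i=B_{\mathrm{MES}}-c(P_0)$. The *minimum voter budget share* is $\alpha^{\mathrm{VB}}=\frac nB\min_i e_i$.

The rule $\mathrm{MES}^{\mathrm{VB}}$ runs MES on $P\setminus P_0$ with initial budgets $(b_i)_{i\in N}$. Its outcome $P^*$ consists of $P_0$ and the projects that MES buys.

Two facts are immediate. First, $\alpha^{\mathrm{VB}}\ge\alpha$, since $b_i=\alpha B/n$ is one admissible choice of budgets. Second, the charges for a project $q\in P_0$ sum to at most $\mu_N(q)/v(q)=c(q)$.

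## 4 Proportionality

We describe the whole stage as one *schedule* of payments. Each voter $i$ starts with balance $e_i$, and the projects of $P^*$ are paid for one at a time:

1. first the projects of $P_0$, **in order of non-increasing value**, with the charges (3);
2. then the purchases of MES, in the order and with the charges that MES chooses.

During the first part, the balance of voter $i$ is $b_i$ plus her outstanding charges for $P_0$. From then on, it is her current MES budget. A *moment* is a point before, between, or after these steps, and affordability at a moment means (1) for the current balances $\beta_i$. Projects outside $P^*$ remain unpaid throughout.

The following lemma holds for all satisfaction functions of Section 2.

**Lemma 1.** *If an unpaid project $p$ is $r$-affordable at some moment, then the schedule has a next project $q$, and each voter $i$ pays at most $r\mu_i(q)$ for it.*

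*Proof.* Once $P_0$ has been paid for, this is the definition of MES. So let the next project $q$ belong to $P_0$. Bounding each minimum in (1) by its second term gives $r\ge 1/v(p)$. By (3), it therefore suffices to show that $\max\{v(q),v^*\}\ge v(p)$.

Suppose that $v(q)<v(p)$. Then all of $U(p)$ has been paid for, and in particular $p\notin P_0$. The balances consist of the budgets $b_i$ and of outstanding charges for projects in $P_0\setminus U(p)$. Bounding each minimum in (1) by its first term gives
$$c(p)\ \le\ \sum_{i\in N}\beta_i\ \le\ \big(B_{\mathrm{MES}}-c(P_0)\big)+c\big(P_0\setminus U(p)\big)\ =\ B_{\mathrm{MES}}-c(U(p)).$$
Thus $p$ qualifies in (2), and $v^*\ge v(p)$. ∎

**Theorem 1** (Baychkov et al. [2026, Theorem 2]). *Assume cost satisfaction. If a mixed voting rule runs $\mathrm{MES}^{\mathrm{VB}}$ with minimum voter budget share $\alpha^{\mathrm{VB}}$, then its outcome $W$ satisfies $\alpha^{\mathrm{VB}}$-budget EJR+ up to any project.*

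*Proof.* Let $p\notin W$ and $\emptyset\ne S\subseteq N_p$. Since $P^*\subseteq W$, project $p$ is never paid for. Consider the first moment at which $p$ is not $\frac1{|S|}$-affordable; it exists because MES stops without buying $p$. At this moment, some voter $i\in S$ has a balance below $c(p)/|S|$, as otherwise the members of $S$ alone would contribute $c(p)$ to (1). By Lemma 1, she has so far paid at most $1/|S|$ per unit of satisfaction, and so at most $c(A_i\cap W)/|S|$ in total. Adding her payments and her balance yields
$$\alpha^{\mathrm{VB}}\frac Bn\ \le\ e_i\ <\ \frac{c(A_i\cap W)+c(p)}{|S|}. \qquad ∎$$

The next example illustrates the role of the payment order.

**Example 1.** Consider two voters with cost satisfaction, $B=B_{\mathrm{MES}}=10$, and $P_0=\{q_1,q_2\}$.

| | $q_1$ | $q_2$ | $p$ | $p'$ |
|---|:-:|:-:|:-:|:-:|
| Cost | 6 | 3 | 5 | 1 |
| $A_1$ | ✓ | ✓ | ✓ | |
| $A_2$ | ✓ | | ✓ | ✓ |

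Only $p'$ qualifies in (2), so $v^*=1$, $b=(0,1)$, and $e=(6,4)$. The schedule pays for $q_1,q_2,p'$, leaving balances $(3,1)$, $(0,1)$, and $(0,0)$. Project $p$ is $\frac12$-affordable at the start but not after $q_1$, and voter 2 is the voter that the proof finds for $S=\{1,2\}$. The charge for $q_2$, at a price of 1 per unit of satisfaction, comes only afterwards. Had $q_2$ been paid for first, the conclusion of Lemma 1 would fail. ⋄

## 5 Extensions

### 5.1 Arbitrary Voter Budgets

The proofs above use only that $b_i\ge0$ and $\sum_i b_i\le B_{\mathrm{MES}}-c(P_0)$. Under cost satisfaction, they therefore show the following for the charges (3) and *any* such budgets: for every $p\notin W$ and nonempty $S\subseteq N_p$, some $i\in S$ has
$$c(A_i\cap W)+c(p)>|S|\,e_i.$$
The max-min choice in Definition 2 serves only to make the smallest endowment large.

### 5.2 Additive Satisfaction Functions

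We now allow all satisfaction functions of Section 2. For a group $S$, let $r_S(q)=c(q)/\mu_S(q)$, with $r_S(q)=\infty$ if $\mu_S(q)=0$. This is the price per unit of satisfaction at which $S$ could buy $q$ alone.

**Definition 3.** An outcome $W$ satisfies *$\alpha$-budget Strong EJR+ up to any project* if, for every $p\in P\setminus W$ and every $S\subseteq N$ with $\mu_S(p)>0$, some $i\in S$ has
$$\sum_{q\in W\cup\{p\}}\mu_i(q)\min\{r_S(q),r_S(p)\}\ >\ \alpha\,\frac Bn.$$

For $\alpha=1$, this is the axiom that Skowron [2026] calls strong EJR+ up-to-one. When all supporters of each project value it equally, Definitions 2 and 3 agree with those of Baychkov et al. [2026, Section 7.2], who prove the next theorem under that assumption.

**Theorem 2.** *Assume nonnegative additive satisfaction functions. If a mixed voting rule runs $\mathrm{MES}^{\mathrm{VB}}$ with minimum voter budget share $\alpha^{\mathrm{VB}}$, then its outcome $W$ satisfies $\alpha^{\mathrm{VB}}$-budget Strong EJR+ up to any project.*

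*Proof.* Suppose that $p$ and $S$ witness a violation, and let $x_i(q)=\mu_i(q)\min\{r_S(q),r_S(p)\}$. We show that the following holds at every moment:

> Each $i\in S$ has a balance of at least the sum of $x_i(q)$ over all unpaid $q\in P^*\cup\{p\}$.

It holds at the start, because $P^*\subseteq W$ and $e_i\ge\alpha^{\mathrm{VB}}B/n$. Whenever it holds, every unpaid $q\in P^*\cup\{p\}$ with $r_S(q)\le r_S(p)$ is $r_S(q)$-affordable, since the amounts $x_i(q)=r_S(q)\mu_i(q)$ sum over $S$ to $c(q)$.

In particular, $p$ is $r_S(p)$-affordable, so by Lemma 1 there is a next project $q$. Apply the lemma to $q$ if $r_S(q)\le r_S(p)$, and to $p$ otherwise. Either way, each $i\in S$ pays at most $x_i(q)$ for $q$, which preserves the invariant. Hence there is a next project at every moment, contradicting the finiteness of the schedule. ∎

## 6 Conclusion

The threshold of the Value-Based method makes the pre-selected projects behave like purchases of MES. Taken in order of value, none of them is charged at a higher price than that of a project the voters can still afford. Both proportionality guarantees follow from this one property, and the same arguments apply to any other payment schedule that has it.
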